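# Max–Min Fair Allocation with Positive Utilities: Approximation Ratios $c^{\epsilon}$ and $\log\log c$

Claude

*Autonomous unpublished manuscript*

## Abstract

In the max–min fair allocation problem, $n$ indivisible resources are divided among $m$ players with additive utilities so that the worst-off player gets as much as possible. Suppose that all utilities are positive, and that the utilities of two players for the same resource differ by a factor of at most $c$. The best known approximation ratio that is independent of $m$ and $n$ is linear in $c$. For every integer $L\ge1$, we give a deterministic algorithm with ratio $O(c^{3/L}+L^2)$ and running time $N^{O(L)}$, where $N$ is the input length. In particular, the ratio $O(c^{\epsilon})$ is attainable in polynomial time for every fixed $\epsilon>0$. For every fixed $c$, we obtain the ratio $O(\log\log c)$ in polynomial time, where the degree of the polynomial depends on $c$. Under the Almost-Exponential Time Hypothesis, such a dependence is unavoidable.

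**Keywords** Max–min allocation · Santa Claus problem · Auction algorithms · Approximation algorithms

## 1 Introduction

People who share resources often agree roughly on what each resource is worth. Two heirs may rank a house and a painting differently, but neither regards the house as worthless. When the agreement is exact, a nearly optimal fair division can be computed efficiently. When there is no agreement at all, even crude approximations are hard to find. This paper asks how quickly the problem becomes hard as the disagreement grows.

Let $P$ be a set of $m$ players and let $R$ be a set of $n$ indivisible resources. Player $p$ has a rational utility $v_{p,r}\ge0$ for resource $r$, and utilities are additive. The *max–min fair allocation problem*, also called the Santa Claus problem, asks for disjoint bundles $S_p\subseteq R$ that maximize $\min_p\sum_{r\in S_p}v_{p,r}$. We study instances in which all utilities are positive and
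$$v_{p,r}\le c\,v_{q,r}\qquad\text{for all }p,q\in P\text{ and }r\in R .$$
The utilities of different resources may differ arbitrarily. We assume $c\ge16$, which loses no generality.

An $\alpha$-approximation gives every player at least $1/\alpha$ times the optimum. We write $N$ for the length of the input.

### 1.1 Prior Studies

For identical players, Woeginger [22] gave a polynomial-time approximation scheme. In the *restricted* case, where $v_{p,r}\in\{0,v_r\}$, Cheng and Mao [11] and Davies et al. [12] obtained the ratio $4+\epsilon$.

The general problem is NP-hard to approximate within a factor below 2 [7]. Its configuration LP has integrality gap $\Omega(\sqrt m)$ [5], which Asadpour and Saberi [1] matched up to logarithmic factors. Chakrabarty et al. [9] obtained the ratio $O(n^\epsilon)$ in polynomial time and a polylogarithmic ratio in quasi-polynomial time. Bamas et al. [3] extended both bounds to submodular utilities. Azar et al. [2] recently ruled out a polylogarithmic ratio in polynomial time, assuming the Almost-Exponential Time Hypothesis (Almost-ETH). This hypothesis says that 3-SAT on $k$ variables cannot be solved in time $2^{O(k^{1-\epsilon})}$ for any $\epsilon>0$.

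Much of the difficulty is already present in the max–min degree arborescence problem of Bateni et al. [6]. For this special case, Bamas and Rohwedder [4] obtained the ratio $\mathrm{poly}(\log\log n)$ and Li [18] obtained a constant ratio, both in quasi-polynomial time.

Ko et al. [17] introduced the parameter $c$. They over-estimate the utility of each resource by $v_r^{\max}=\max_p v_{p,r}$ and apply Woeginger's scheme, which gives the ratio $c/(1-\epsilon)$. They also treat instances with zero utilities, and they ask whether their ratios can be improved. Table 1 compares these results with ours.

**Table 1** Results on the max–min allocation problem ($\epsilon>0$ is fixed)

| Problem | Approximation ratio | Running time | Refs. |
|---|---|---|---|
| Restricted | $4+\epsilon$ | $\mathrm{poly}(N)$ | [11, 12] |
| General | $O(n^{\epsilon})$ | $N^{O(1/\epsilon)}$ | [9] |
| General | $\mathrm{polylog}(n)$ | $N^{O(\log n/\log\log n)}$ | [9] |
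| Positive utilities | $c/(1-\epsilon)$ | $\mathrm{poly}(N)$ | [17] |
| Positive utilities | $O(c^{\epsilon})$ | $N^{O(1/\epsilon)}$ | This paper |
| Positive utilities | $O(\log^2 c)$ | $N^{O(\log c/\log\log c)}$ | This paper |
| Positive utilities | $O(\log\log c)$ | $\mathrm{poly}(N)$ for fixed $c$ | This paper |

### 1.2 Our Contribution

Our first result replaces the size of the instance by $c$ in the trade-off of [9], both in the ratio and in the exponent of the running time.

**Theorem 1** *For every integer $L\ge1$, there is a deterministic $O(c^{3/L}+L^2)$-approximation algorithm for max–min fair allocation with positive utilities that runs in $N^{O(L)}$ time.*

The choice $L=\lceil3/\epsilon\rceil$ gives the ratio $O(c^\epsilon)$ in polynomial time, even when $c$ is part of the input. The choice $L=\lceil3\log c/\log\log c\rceil$ gives the ratio $O(\log^2c)$. With a larger exponent, the dependence on $c$ becomes doubly logarithmic.

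**Theorem 2** *For every fixed $c$, there is a deterministic polynomial-time $O(\log\log c)$-approximation algorithm for max–min fair allocation with positive utilities. The constant in the ratio is absolute, and the degree of the polynomial depends on $c$.*

The hardness result of [2] implies that the exponent must grow with $c$ for any such ratio.

**Proposition 1** *Assuming Almost-ETH, there is a constant $\beta>0$ such that no algorithm for positive utilities has ratio $O(2^{(\log c)^\beta})$ and running time $N^{O((\log c)^\beta)}$.*

Under this hypothesis, the exponent needed for a ratio polylogarithmic in $c$ is therefore $(\log c)^{\Theta(1)}$.

We use over-estimation only for counting. Let $d$ be the number of players left over by a maximum matching of players to individually valuable resources. We show that, outside an easy case, only $O(cd)$ players need several resources in an optimal allocation. We also show that $d/(2c)$ players may be left out and compensated afterwards.

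The main task is to serve all other players without losing any factor that depends on $m$ or $n$. When a player takes a resource, its owner moves to another resource and displaces a second owner, and so on. These chains can be arbitrarily long, and rounding them independently, as in [3, 9], causes congestion that grows with $n$. We use an ascending auction in which a bid reserves only an initial part of each chain. A fractional guess of the optimal allocation decides where a chain is cut. If the bids become too high, they yield a linear inequality that refutes the guess.

Several ingredients come from earlier work.

- Trees of alternating paths appear in [9], and the clustering in Lemma 4 adapts that of [5].
- Pruning trees with a discount that is geometric in the depth is used in [4, 18]. Li [18] also separates depths into doubling intervals.
- Charging evicted bids to much larger bids is familiar from streaming matching [13], and the outer loop is the round-or-cut method [8].
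- We use Pym's linkage theorem [20]. Theorem 2 also uses the directed routing algorithm of Kawarabayashi et al. [16].

Section 2 contains the counting arguments. Section 3 describes the auction, and Sect. 4 analyzes it. Section 5 lists open questions. Appendix A explains how a single bid is found.

## 2 Positive Utilities Allow a Few Players to be Left Out

We assume $n\ge m$, since otherwise the optimum is zero. We try every power of two $T$ between half the smallest utility and the sum of all utilities, and we return the best allocation found. Consider the trial in which $T\le \mathrm{OPT}<2T$.

Multiply the utilities by $2/T$, round them down to powers of two, and cap them at 1. Every player can still be given utility at least 1, and the ratio between two utilities of a resource has at most doubled. From now on $c$ is an integer bound on this new ratio. We will give every player utility at least $\delta$, for a number $\delta\le1/2$ fixed in Sect. 3. This is a $(4/\delta)$-approximation.

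A resource $r$ is *fat for $p$* if $v_{p,r}\ge\delta$, and *thin for $p$* otherwise. A *fat matching* matches players to distinct resources that are fat for them. Let $d$ be the number of players left unmatched by a maximum fat matching, and let
$$D=\min\{8c^2d,\;n\}.$$
For the analysis, fix a *reference allocation* in which each player has either one fat resource, or thin resources of total utility in $[1,2)$. Let $S^*$ be the set of players of the second kind.

A *fractional assignment* is a vector $z\ge0$ with $\sum_pz_{p,r}\le1$ for every $r$.

**Lemma 1** ([7, 21]) *Given a fractional assignment $z$ and values $u_{p,r}\ge0$, one can find disjoint bundles with the following properties in polynomial time. Player $p$ receives only resources with $z_{p,r}>0$, and at least $\lfloor\sum_rz_{p,r}\rfloor$ of them. Their total value is at least $\sum_ru_{p,r}z_{p,r}-\max\{u_{p,r}:z_{p,r}>0\}$.*

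*Proof* Sort the fractional bundle of $p$ by decreasing value, cut it into consecutive slots of size one, and discard an incomplete last slot. The slots are fractionally matched to resources, so they can be matched integrally. The resource matched to a slot is worth at least the contents of the next slot, so at most the value of the first slot is lost. ∎

We say that $p$ is *fat-served* by $z$ if its fractional bundle consists of fat resources and has size one. We call $z$ *sufficient* if every player $p$ is fat-served or has $\sum_r\min\{v_{p,r},\delta\}z_{p,r}\ge2\delta$. By Lemma 1, a sufficient assignment yields an allocation of value at least $\delta$.

Let $\omega_r=\min\{v_r^{\max},\delta\}$. Then $\omega_r/c\le\min\{v_{p,r},\delta\}\le\omega_r$ for every player $p$.

**Lemma 2** *Either we can find a sufficient assignment in polynomial time, or $|S^*|\le D$ and the reference bundles of $S^*$ contain at most $D$ resources that are fat for some player.*

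*Proof* Take a maximum fat matching. If the unmatched resources have total $\omega$-value at least $2\delta cd$, dividing each of them equally among the $d$ unmatched players gives a sufficient assignment.

Otherwise $\sum_r\omega_r<\delta m+2\delta cd$. The reference allocation shows that $\sum_r\omega_r\ge\delta(m-|S^*|)+|S^*|$. Hence $|S^*|\le4\delta cd$. A resource that is fat for some player is worth at least $\delta/c$ to every player, so each reference bundle of $S^*$ contains at most $2c/\delta$ such resources. Both counts are therefore at most $8c^2d$, and both are at most $n$. ∎

We assume the second outcome from now on.

**Lemma 3** *Suppose that, in a fractional assignment, all but at most $d/(2c)$ players are fat-served or get utility at least $4\delta$ from thin resources. Then we can find a sufficient assignment in polynomial time.*

*Proof* The fat-served players can be matched to fat resources, so there are at most $m-d$ of them. Thus at least $d/2$ players get utility $4\delta$ or more from thin resources. Take half of the fractional bundle of each such player. The collected resources have $\omega$-value at least $\delta d$. Divide them equally among the exceptional players. Each of these receives capped utility at least $(\delta d/c)\cdot(2c/d)=2\delta$. ∎

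## 3 An Auction Serves All Other Players

Fix an integer $L\ge1$. Let $\lambda=2^{-40}$, and let $\bar w$ be the least power of two that is at least $384c^3$. For $j=0,\dots,\lfloor\log_2L\rfloor$, let
$$B_j=128^{2^j},\qquad\theta_j=B_j^{-3}.$$
Lemma 6 will specify positive integers $\kappa_j$. Let $K=10\sum_j\kappa_j$, and let $\delta$ be the largest power of two such that
$$\delta\le\lambda/\max\{\bar w^{1/L},\,8K\}.\tag{1}$$
We make no attempt to optimize the constants.

### 3.1 The Fat Matching and the Groups

The auction is given a vector $x\in[0,1]^P$, which is a guess for the indicator vector $x^*$ of $S^*$. Let $\Gamma(Q)$ be the set of resources that are fat for some player in $Q$. The vector $x^*$ satisfies
$$\sum_{p\in P}x_p\le D,\qquad\sum_{p\in Q}(1-x_p)\le|\Gamma(Q)|\quad\text{for all }Q\subseteq P.\tag{2}$$
We test (2) by a maximum flow computation and report a violated inequality if there is one. So assume that $x$ satisfies (2).

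For a fat matching $M$, let $M(p)$ be the resource matched to $p$. Unmatched resources are *free*. The digraph $G$ has vertex set $R$, and it has an arc from $M(p)$ to every other resource that is fat for $p$. Free resources have no outgoing arcs. If the last resource of a path is available, then the owners can move along the path and release its first resource.

**Lemma 4** *In polynomial time we can find a fat matching $M$ and, for each unmatched player $p$, two sets of players, called the groups of $p$, such that:*

*(a) There are at most $4D$ groups, each player lies in at most two groups, and $\sum_{q\in Q}x_q\ge1/6$ for each group $Q$.*

*(b) For each $q\ne p$ in a group of $p$, there is a path in $G$ from a resource that is fat for $p$ to $M(q)$. Paths belonging to different groups are vertex-disjoint.*

*Proof* By (2), there is a fractional assignment $z$ that gives each player $p$ exactly $1-x_p$ units of fat resources. Shifting values around cycles makes its support a forest. Ignore isolated resources and root every tree at a player. Delete each edge of value at most $1/2$ that joins a resource to one of its children. Every resource now has degree at most two. In each component only the top player has lost an edge.

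If a component contains a resource of degree one, root it at that resource and match each player to its parent.

Any other component has $k$ players and $k-1$ resources, for some $k$. Its total $x$-value $X$ satisfies $k-X-\frac12\le k-1$, so $X\ge\frac12$. There are at most $2D$ such components. View the component as a tree on the players whose edges are the resources. Choose a player $p$ such that each branch at $p$ has $x$-value at most $X/2$. Leave $p$ unmatched, and match every other player to the first resource on its path to $p$.

Split the branches into two families, each of which has $x$-value at least $X/3$ when $p$ is added to it. If $x_p\ge X/3$, any split works. Otherwise the branches and $\{p\}$ are pieces of value at most $X/2$, so some of these pieces have total value in $[X/3,2X/3]$. The two families, each with $p$ added, are the groups. The tree paths from $p$ give (b). ∎

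Fix this matching $M$ and its digraph $G$. Set $x(M(p))=x_p$ for matched players $p$, and $x(r)=1$ for free resources $r$. For $A\subseteq R$, let $x(A)=\sum_{r\in A}x(r)$.

### 3.2 Plans and Claims

**Definition 1** A *plan for $q$* is a rooted tree whose nodes are labeled by players and whose root is labeled $q$. Each node has a set of *claims*. A claim $e$ of a node labeled $p$ consists of a resource $r_e$ that is thin for $p$, and a path $\pi_e$ in $G$ that starts at $r_e$. Its *utility* is $v_{p,r_e}$. Either $\pi_e$ ends at a free resource, or a child of the node is attached to $e$ and $\pi_e$ ends at the resource matched to the child's label. Every node except the root is attached to exactly one claim.

The *utility* of a node is the total utility of its claims. A plan also has a *weight* $w$, which is a power of two in $[1,\bar w]$. The root has weight $w$ and depth 0. A claim $e$ of a node $u$ labeled $p$ has weight and depth
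$$a(e)=a(u)\,v_{p,r_e}/\lambda,\qquad t(e)=t(u)+1 ,$$
and its child inherits both. All weights are powers of two. By (1), a claim of depth $L$ has weight less than 1.

**Lemma 5** *Let $E$ be a set of claims in a plan of weight $w$, and let $\gamma>0$. Working upwards, remove a claim if it is in $E$ or its child is removed, and remove a node if its removed claims have total utility more than $\gamma$. If the root is removed, then $\sum_{e\in E}(\lambda/\gamma)^{t(e)}a(e)>w$.*

*Proof* A removed node $u$ satisfies $a(u)<(\lambda/\gamma)\sum a(e)$, where the sum is over its removed claims. Apply this inequality to the root, and then repeatedly to the children of removed claims that are not in $E$. ∎

### 3.3 Overview of the Algorithm

If each group of an unmatched player $p$ has a plan for one of its members, then $p$ can get half a unit of fat resources through each group. The paths of Lemma 4 use at most half of any resource, and the other half is available to the claims.

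So the groups bid for plans. A new claim must avoid the resources reserved by earlier claims of comparable or larger weight, but it may displace claims of much smaller weight. A plan that loses too many claims dies, and its group bids again. Reservations are never released.

Reserving the whole path of a claim could block too many future bids. We therefore stop the reservation as soon as the path can reach one new unit of $x$. Such a claim is later routed to a *hub*, which is a separate plan of much smaller weight. A path that never reaches a new unit of $x$ blocks little, and it is reserved in full.

### 3.4 Classes, Levels and Blocked Claims

A claim of depth $t\le L$ has *class* $j(t)=\lfloor\log_2t\rfloor$. The *levels* of class $j$ are the integer powers of $B_j$, including negative powers. The level of a claim $e$ is the least level greater than $a(e)$. We write $\tau'\succeq\tau$ if $\tau'/\tau\in\{1,B_j^2,B_j^4,\dots\}$, and $\tau'\succ\tau$ if also $\tau'\neq\tau$. The levels of a class form two chains under this order. We keep only the $O(LN)$ levels in the range of possible weights.

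The auction maintains a set $U_{j,\tau}$ of reserved resources for each class and level. These sets are initially empty and only grow.

**Definition 2** A claim $e$ of class $j$ is *blocked* if $r_e$ is matched and $a(e)<B_j$, or if $\pi_e$ meets $U_{j,\tau}$ for some level $\tau>a(e)$.

In particular, a claim of depth $L$ that has a child is blocked.

**Definition 3** Consider a plan whose claims have depth at most $L$ and are not blocked.

- It is *rich* if every node has utility at least $1/2$ and its paths are pairwise vertex-disjoint.
- It is *admissible* if every node has utility in $[2\lambda,3\lambda]$ and, for each class $j$ and each level, every resource lies on at most $\kappa_j$ of its paths of that class and level.

An *oracle* takes $q$, $w$ and the sets $U_{j,\tau}$. It either returns an admissible plan for $q$ of weight $w$ or fails. It may fail only if there is no rich plan for $q$ of weight $w$. Appendix A proves the following lemma.

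**Lemma 6** *(a) For $\kappa_j=7\cdot4^j$, there is an oracle that runs in $N^{O(L)}$ time.*

*(b) For $\kappa_j=5$, there is an oracle that runs in polynomial time when $c$ and $L$ are fixed.*

A *cut* is a pair $(A,Z)$ of disjoint sets of resources such that every arc leaving $A$ ends in $Z$. For $U\subseteq R$, define
$$f_j(U)=\min\{|Z|+\theta_j\,x(A):(A,Z)\text{ is a cut and }U\subseteq A\cup Z\}.$$
This is the maximum flow that can be sent from $U$ when each resource $r$ has capacity 1 and can absorb $\theta_jx(r)$ units. Hence $f_j$ is computable in polynomial time, and it is monotone and submodular [19]. Adding one resource to $U$ raises $f_j$ by at most 1. Adding a free resource raises it by at most $\theta_j<1$.

### 3.5 The Auction Step

The auction keeps every plan that the oracle has returned. Each plan belongs to a group, or it is a hub of some class and level. Let $y_q$ be the largest weight at which the oracle has failed for $q$, and let $y_q=0$ if it has never failed. A player $q$ is *cheap* for $(j,\tau)$ if $y_q<\tau/B_j^2$, and *expensive* otherwise.

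Each claim is classified as *short* or *long* when it arrives. Later, a short claim may be *stolen* and a long claim may be *dropped*. Both marks are permanent. We use the following terms.

- A claim is *lost* if it is stolen or dropped, or if its child is dead. Otherwise it is *held*.
- A node is *dead* if its lost claims have total utility more than $\lambda$. Otherwise it is *live*. A plan is dead or live with its root.
- A claim is *open* if it has no child or its child is live.

The descendants of a dead node are not removed and may remain live.

For each class $j$ and level $\tau$, consider the following flow problem in $G$. Every held long claim $e$ of class $j$ and level $\succeq\tau$ offers one unit at $r_e$. Every resource has capacity $2\kappa_j+2$. Free resources absorb any amount. Every live hub of class $j$ and level $\succeq\tau$ absorbs one unit at the resource matched to its root's label. Let $\Delta_{j,\tau}$ be the number of offered units minus the maximum flow value.

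The auction alternates between two phases.

#### 3.5.1 Bid Phase

Apply the first rule that is applicable.

1. Suppose that some $\Delta_{j,\tau}$ is positive, and take $\tau$ to be the largest such level in its class. Choose a matched player $q$ that is cheap for $(j,\tau)$, such that one more hub for $q$ would lower $\Delta_{j,\tau}$. Lemma 10 shows that $q$ exists. Call the oracle with $q$ and $w=\tau/B_j^2$. A returned plan becomes a hub of class $j$ and level $\tau$.
2. Suppose that some group has no live plan and has a member $q$ with $y_q<\bar w$. Choose a member $q$ with the least $y_q$. Call the oracle with $q$ and $w=\max\{1,2y_q\}$. A returned plan belongs to this group.
3. Otherwise, stop.

If the oracle fails, set $y_q:=w$.

#### 3.5.2 Update Phase

A *linkage* is a family of vertex-disjoint paths. We need Pym's theorem in the following form.

**Lemma 7** ([20]) *Given linkages $\mathcal X$ and $\mathcal Y$, we can find in polynomial time a linkage whose first vertices include those of $\mathcal X$ and whose last vertices include those of $\mathcal Y$. Each of its paths is a path of $\mathcal X$, a path of $\mathcal Y$, or a prefix of a path of $\mathcal X$ followed by a suffix of a path of $\mathcal Y$.*

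*Proof* Put a marker on the first vertex of each path of $\mathcal X$. A marker is accepted if it lies on a path of $\mathcal Y$ and no other marker lies further along that path. While some marker is neither accepted nor at the end of its own path, advance it by one arc. Once a path of $\mathcal Y$ has a marker it always has one, and its furthest marked vertex never moves backwards.

At the end, join the prefix and the suffix at each accepted marker. Keep the other paths of $\mathcal X$ and the unmarked paths of $\mathcal Y$. Every vertex of a path of $\mathcal Y$ that was ever marked lies at or before its final furthest marker. So the resulting paths are disjoint. ∎

For each class $j$, form a digraph from $\kappa_j$ copies of every resource, joining all copies of the two ends of each arc of $G$. Each short claim adds a private first vertex and a private last vertex, which are joined to the copies of the two ends of its path. In this digraph we maintain a linkage $\mathcal F_{j,\tau}$ for each level. It is initially empty, and it is taken to be empty above the highest level.

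The Update Phase has four steps. Step 1 is skipped if the oracle failed.

**Step 1 (reserve).** Take the claims $e$ of the new plan one at a time. Let $j$ and $\tau$ be the class and level of $e$. If adding $\pi_e$ to $U_{j,\tau}$ raises $f_j(U_{j,\tau})$ by less than 1, then $e$ is *short* and we set $\pi'_e=\pi_e$. Otherwise $e$ is *long*, and $\pi_e'$ is the shortest prefix of $\pi_e$ that raises it by at least 1. Add $\pi'_e$ to $U_{j,\tau}$.

For each class and level, lift the paths of the new short claims to disjoint paths between their private vertices. This is possible because the plan is admissible. We call these paths their *tracks*, and we add them to $\mathcal F_{j,\tau}$.

**Step 2 (drop).** For each class $j$ and level $\tau$, form a network $\mathcal N_{j,\tau}$ on $G$ as follows.

- The source has an arc of capacity 1 to every long claim $e$ of class $j$ and level $\succeq\tau$, whether held or lost. The claim has an arc to $r_e$.
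- Each resource is split into an entry and an exit, joined by an arc of capacity $2\kappa_j+2$.
- The exit of $r$ has an arc to the sink. Its capacity is 0 if $r$ is matched to a player that is expensive for $(j,\tau)$, and $2\theta_jx(r)$ otherwise.

All other arcs have infinite capacity. Drop the claims of level exactly $\tau$ that lie in the smallest source side of a minimum cut.

**Step 3 (steal).** In each class, sweep the levels in decreasing order. At level $\tau$, delete from $\mathcal F_{j,\tau}$ the paths that end at claims that are not open. Then replace $\mathcal F_{j,\tau}$ by the linkage of Lemma 7 for $\mathcal X=\mathcal F_{j,\tau B_j^2}$ and $\mathcal Y=\mathcal F_{j,\tau}$. An open short claim of level $\tau$ is *stolen* if its track is no longer in $\mathcal F_{j,\tau}$. Repeat the sweeps until no further node dies.

**Step 4 (test).** Let $(A_{j,\tau},Z_{j,\tau})$ be a cut that attains $f_j(U_{j,\tau})$. Test the inequality
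$$\sum_{q\in P}y_qx_q\;\le\;\sum_{t=1}^{L}(4\lambda)^t\Big(B_{j(t)}D+\sum_\tau\tau\big(|Z_{j(t),\tau}|+x(A_{j(t),\tau})\big)\Big).\tag{3}$$
With $M$, $y$ and the cuts held fixed, this is a linear inequality in $x$. If $x$ violates it, report it and abort the auction.

## 4 Analysis

We first bound the numbers of stolen and dropped claims. We then show that (3) is valid for $x^*$, and that the auction succeeds if $x$ never violates (3). Lemmas 8–10 concern one class $j$ at the end of an Update Phase, and we omit the index $j$ in them.

**Lemma 8** *(a) Every held short claim of level $\succeq\tau$ starts a path of $\mathcal F_\tau$, and every path of $\mathcal F_\tau$ ends at an open claim.*

*(b) The number of stolen open claims of level $\tau$ is at most the number of short claims of level $\succ\tau$.*

*Proof* By induction, $\mathcal F_\tau$ uses only vertices of tracks of level $\succeq\tau$, and the resources on these tracks are reserved. A new claim of level $\tau$ is not blocked, so its track avoids the existing paths of $\mathcal F_\tau$. Hence Step 1 keeps $\mathcal F_\tau$ a linkage.

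No node dies in the last round of sweeps, so all paths end at open claims. A held short claim of level $\tau$ still has its track. For higher levels, (a) follows by downward induction, because Lemma 7 preserves the first vertices of $\mathcal X$.

The private first vertex of a claim of level $\tau$ is on no path of $\mathcal X$. So a path of $\mathcal F_\tau$ that starts there is the unchanged track of that claim. Lemma 7 preserves the last vertices of $\mathcal Y$, so every open short claim of level $\tau$ ends a path. If the claim is stolen, this path must start at a claim of level $\succ\tau$. Distinct paths start at distinct claims, which proves (b). ∎

Let $\Sigma$ be the source side chosen in Step 2. Let $A$ be the set of resources whose exits are in $\Sigma$. Let $Z$ be the set of the other resources whose entries are in $\Sigma$. Then $(A,Z)$ is a cut.

The set $\Sigma$ consists of the vertices reachable from the source in the residual network of any maximum flow. So it also contains the entries of $A$. Over time, $\mathcal N_\tau$ changes only by raising capacities out of the source (when claims arrive) and lowering capacities into the sink. By the monotonicity of parametric minimum cuts [14], $\Sigma$ only grows. Hence every dropped claim of level $\tau$ lies in the current $\Sigma$.

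**Lemma 9** *Let $\xi$ be the sum of $x_q$ over the players that are expensive for level $\tau$. The number of dropped claims of level $\tau$ is at most $2\theta\xi$ plus the number of long claims of level $\succ\tau$.*

*Proof* Suppose that $\Sigma$ contains $k$ claims of level $\tau$ and $k'$ claims of higher level. The minimum cut is no larger than the cut around the source, so
$$(2\kappa+2)|Z|+2\theta\,(x(A)-\xi)\le k+k'.$$

Each of the $k$ claims starts in $A\cup Z$, so its prefix $\pi_e'$ meets $Z$ or lies within $A$. Prefixes of level $\tau$ from different plans are disjoint. Thus at most $\kappa|Z|$ of them meet $Z$. Each of the others raised $f(U_\tau)$ by at least 1 when it was added. By submodularity, their number is at most $f(A)\le|Z|+\theta x(A)$. Therefore
$$2k\le(2\kappa+2)|Z|+2\theta x(A)\le k+k'+2\theta\xi .$$
So $k\le k'+2\theta\xi$. ∎

**Lemma 10** *The player required by Rule 1 exists, and the weight used there lies in $[1,\bar w]$. Moreover, the number of live hubs of level $\tau$ is at most the number of long claims of level $\succeq\tau$ plus the number of dead hubs of level $\succ\tau$.*

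*Proof* Let $\tau$ be the largest level with $\Delta_\tau>0$. There is a flow $g_1$ that routes the held long claims of level $\succ\tau$ to free resources and live hubs of level $\succ\tau$. In particular, some long claim has level exactly $\tau$. A long claim starts at a matched resource, so its weight lies in $[B,\bar w]$. Hence $1\le\tau/B^2\le\bar w$.

Let $g_2$ be a maximum flow in $\mathcal N_\tau$. It sends one unit from every claim outside $\Sigma$ and $2\kappa+2$ units through every resource of $Z$. None of its flow returns to $\Sigma$.

Route the held claims outside $\Sigma$ along $g_2$. A held claim in $\Sigma$ has level $\succ\tau$. Route it along $g_1$ until it is absorbed in $A$ or first meets $Z$. At most $2\kappa+2$ units arrive at each resource of $Z$, and they can continue along $g_2$. This respects all resource capacities.

Since $2\theta x(r)\le1$, all offered units can thus be routed if the resource of every cheap matched player may absorb one more unit. So an integral maximum flow for the problem that defines $\Delta_\tau$ has an augmenting path to one of these resources. Its owner is the required player.

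Finally, $\Delta_\tau$ is initially zero and is never negative. Adding a hub of level $\tau$ lowers it by one. It rises by at most one when a long claim of level $\succeq\tau$ arrives or a hub of level $\succeq\tau$ dies, and no other event raises it. This bounds the number of hubs of level $\tau$ ever created. Subtracting the dead ones gives the last assertion. ∎

**Lemma 11** *Every inequality (3) is satisfied by $x^*$.*

*Proof* Let $p\in S^*$, and let $r$ be a resource in its reference bundle. Start a path at $r$. While the current resource is matched in $M$ to a player outside $S^*$, move to the reference resource of that player. This rule is injective and never leads into a reference bundle of $S^*$. So we obtain pairwise disjoint paths in $G$. Each ends at a free resource or at $M(q)$ for some $q\in S^*$.

Regard each such path as a claim of $p$, with child $q$ in the second case. Every player is the child of at most one claim, so the cycles of the child relation are disjoint. Delete one claim from each cycle. We get a forest on $S^*$ in which every node has utility at least $1-\delta\ge3/4$.

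Let $q\in S^*$ have $y_q>0$. Consider the moment when the oracle failed for $q$ at weight $y_q$. Give this weight to the subtree rooted at $q$, and let $E_q$ be the set of its blocked claims of depth at most $L$. Apply Lemma 5 with $\gamma=1/4$. If the root survived, the part still connected to it would be a rich plan. So the root is removed, and
$$y_q<\sum_{e\in E_q}(4\lambda)^{t(e)}a(e).$$
The reserved sets only grow. Hence each $e\in E_q$ of class $j$ satisfies, for the current sets,
$$a(e)\le B_j\,[\,r_e\text{ is matched}\,]+\sum_\tau\tau\,[\,\pi_e\cap U_{j,\tau}\ne\emptyset\,],$$
where brackets denote indicators.

Now sum over $q$. For each $t$, a claim of the forest has depth $t$ in at most one subtree. By Lemma 2, at most $D$ claims start at matched resources. A path that meets $U_{j,\tau}$ either meets $Z_{j,\tau}$ or ends in $A_{j,\tau}$. The paths are disjoint, and $x^*(r)=1$ at each of their last resources. So at most $|Z_{j,\tau}|+x^*(A_{j,\tau})$ paths meet $U_{j,\tau}$. This gives (3) for $x^*$. ∎

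Let $W$ be the total weight of all plans returned so far, and let $Y=\sum_qx_qy_q$.

**Lemma 12** *If $x$ passes the test in Step 4, then $W\le60D$ and $Y\le2D$.*

*Proof* Let $\Lambda_j$ be the sum of the levels of all claims of class $j$, and write $h=2^j$. In an admissible plan of weight $w$, the claims of depth $t$ have total weight at most $3^tw$. The level of a claim is at most $B_j$ times its weight. Hence
$$2\Lambda_j\le9^hB_jW,\qquad\text{and so}\qquad\sum_j\frac{2\Lambda_j}{B_j^2}\le\sum_{h\ge1}\Big(\frac9{128}\Big)^hW\le\frac W{12}.\tag{4}$$
We bound the weights of three kinds of plans.

*Dead plans.* Apply Lemma 5 to a dead plan with $\gamma=\lambda$, where $E$ consists of its dropped claims and its stolen open claims. Every other lost claim has a dead child, so the removed nodes are exactly the dead nodes. Thus the weight of the plan is less than the sum of the levels of the claims in $E$.

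We now multiply the bounds of Lemmas 8(b) and 9 by $\tau$ and sum over the levels. A claim of level $\tau'$ contributes $\sum_{\tau\prec\tau'}\tau\le2\tau'/B_j^2$. A player $q$ is expensive only for levels $\tau\le B_j^2y_q$, so it contributes at most $2\theta_jx_q\cdot2B_j^2y_q=4x_qy_q/B_j$. The total weight of dead plans therefore satisfies
$$W_{\rm dead}\le\sum_j\Big(\frac{2\Lambda_j}{B_j^2}+\frac{4Y}{B_j}\Big)\le\frac W{12}+Y .$$

*Live hubs.* Multiply the bound of Lemma 10 by $\tau/B_j^2$ and sum over the levels. A claim of level $\tau'$ contributes at most $2\tau'/B_j^2$, and a dead hub contributes at most its own weight. By (4), the live hubs weigh at most $W/12+W_{\rm dead}$.

*Live plans of groups.* A group $Q$ has at most one live plan. Since $y$ only increases, this plan has weight at most $1+2\min_{q\in Q}y_q$. Lemma 4(a) gives
$$\sum_Q\min_{q\in Q}y_q\le6\sum_Q\sum_{q\in Q}x_qy_q\le12Y.\tag{5}$$
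So these plans weigh at most $4D+24Y$.

Adding the three bounds gives
$$W\le W/4+26Y+4D.\tag{6}$$

Each claim raises $f_j(U_{j,\tau})$ by less than 2. Therefore
$$\sum_\tau\tau\big(|Z_{j,\tau}|+x(A_{j,\tau})\big)\le\theta_j^{-1}\sum_\tau\tau f_j(U_{j,\tau})\le2B_j^3\Lambda_j\le(9\cdot2^{28})^hW .$$
Since $2^{j(t)}\le t$ and $\lambda=2^{-40}$, inequality (3) yields
$$Y\le\sum_{t\ge1}\Big((512\lambda)^tD+(36/4096)^tW\Big)\le D+W/104 .$$
Together with (6), this gives $W\le W/2+30D$. Hence $W\le60D$ and $Y\le2D$. ∎

**Lemma 13** *The auction makes $O(n+m\log\bar w)$ oracle calls. If it does not abort, we can find an allocation of value at least $\delta$.*

*Proof* Every returned plan has weight at least 1, so Lemma 12 allows at most $60D+1$ successful calls. Every failed call raises some $y_q$ to a larger power of two in $[1,\bar w]$. This proves the first assertion.

Suppose that the auction stops by Rule 3. Call a player *opened* if it labels a live node. Call a resource *available* if it is free or matched to an opened player.

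Apply Lemma 8(a) and the equation $\Delta_{j,\tau}=0$ at the lowest level of each chain. They route all held claims to available resources. Each resource carries at most $\sum_j2(3\kappa_j+2)\le K$ of these routes. Send $1/(2K)$ units along the route of every held claim of a live node.

Next, consider an unmatched player $p$ that is not opened and whose two groups both have live plans. Send $1/2$ unit along each of the two paths of Lemma 4(b) that lead to the resources of their root labels. The total flow through any resource is now at most 1. End every route at its first available resource.

This flow defines a fractional assignment. The player for whom a route was sent receives that amount of the first resource of the route. A matched player $p$ that is not opened gives up as much of $M(p)$ as flows through it. In return, it receives as much of each $r$ as flows on the arc from $M(p)$ to $r$. Opened players give up their matched resources. No resource is assigned more than once in total.

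A live node holds claims of utility at least $\lambda$. So every opened player gets utility at least $\lambda/(2K)\ge4\delta$ from thin resources. Every other player is fat-served, unless it is unmatched and one of its groups has no live plan. In such a group every member has $y_q=\bar w$. By (5) and Lemma 12, the number of these groups is at most
$$\frac{12Y}{\bar w}\le\frac{24\cdot8c^2d}{384c^3}=\frac d{2c}.$$
Lemmas 3 and 1 complete the proof. ∎

*Proof of Theorems 1 and 2* Given $x\in[0,1]^P$, our procedure either finds an allocation of value at least $\delta$, or reports an inequality (2) or (3) that $x$ violates. The coefficients of these inequalities do not involve the entries of $x$, and their encoding length is bounded by a polynomial $\varphi$ in $N$ and $L$.

Let $\mathcal K$ be the polytope defined by $0\le x\le1$ and all inequalities of encoding length at most $\varphi$ that $x^*$ satisfies. It contains $x^*$. By Lemma 11, our procedure is a separation oracle for $\mathcal K$ as long as it finds no allocation.

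The ellipsoid method finds a point of a nonempty polytope with polynomially many calls to a separation oracle, given a bound on the encoding length of the defining inequalities [15, Theorem 6.4.1]. At a point of $\mathcal K$, our procedure cannot report a violated inequality. So it finds an allocation at that point or earlier. Trials with a wrong guess $T$ are stopped after the same number of steps.

By (1), the approximation ratio is $4/\delta=O(c^{3/L}+K)$. With the oracle of Lemma 6(a), we have $K=O(L^2)$ and running time $N^{O(L)}$. This proves Theorem 1. With the oracle of Lemma 6(b) and $L=\log_2\bar w$, we have $c^{3/L}\le2$ and $K=O(\log L)=O(\log\log c)$. This proves Theorem 2. ∎

*Proof of Proposition 1* Under Almost-ETH there is a constant $\gamma\in(0,1)$ such that the general problem has no $2^{(\log N)^\gamma}$-approximation in time $N^{(\log N)^\gamma}$ [2, Theorem 2]. Given a general instance and a guess $T$ with $T\le\mathrm{OPT}<2T$, replace each utility $v$ by $\min\{T,\max\{v,T/N^2\}\}$.

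The new instance has positive utilities, $c\le N^2$, and optimum at least $T$. The utility of any bundle has increased by at most $T/N$. For $\alpha\le N/2$, an $\alpha$-approximation for the new instance is thus a $4\alpha$-approximation for the original one. The proposition follows with $\beta=\gamma/2$. ∎

## 5 Conclusion

When all utilities are positive, disagreement between the players costs much less than the factor $c$ lost by over-estimation. The ratio $O(c^\epsilon)$ is attainable in polynomial time, and the ratio $O(\log\log c)$ is attainable in polynomial time for each fixed $c$. Our results give no such bound in terms of the positive utilities alone when some utilities are zero.

We leave two questions open. The first is whether an absolute constant ratio is attainable for every fixed $c$. Our analysis loses $\log\log c$ only because each class has its own share of every resource. The second is whether the ratio $O(\log\log c)$ is attainable in $N^{O(\log c)}$ time. By Proposition 1, an exponent independent of $c$ would contradict Almost-ETH.

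## Appendix A: Proof of Lemma 6

The *type* of a node or claim is the pair of its depth and its weight. For a type $\sigma=(t,a)$ with $1\le t\le L$, let $j=j(t)$. Let $G_\sigma$ be obtained from $G$ by deleting the sets $U_{j,\tau}$ with $\tau>a$, and by deleting all matched resources if $a<B_j$. A claim of type $\sigma$ is unblocked exactly when its path lies in $G_\sigma$.

### A.1 A Recursive Greedy Oracle

This oracle is in the style of the recursive greedy algorithms in [10, 18]. It postpones the choice of paths, using the fact that nodes of the same type can be exchanged without changing any weight.

A *draft* is a collection of labeled nodes with types, together with their claims, but without paths or attachments. The type of a claim is computed from its node as in Sect. 3.2. A draft is *linkable* if, for every type $\sigma$, there are vertex-disjoint paths in $G_\sigma$ with the following properties:

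- One path starts at the resource of each claim of type $\sigma$.
- Each path ends at a free resource or at the resource matched to the label of a node of type $\sigma$.

For each type this is a unit-capacity flow problem. It has a source arc for each claim, and a sink arc for each free resource and each node.

The procedure $\mathrm{Serve}(u)$ is called on a node $u$ without claims in a linkable draft. While the utility of $u$ is below $2\lambda$, it tries the following candidates.

- A candidate adds one claim to $u$. It may also add a node $u'$ of the same type $\sigma$ as the claim, whose label must be matched to a resource of $G_\sigma$.
- The candidate is accepted if the draft remains linkable and, when $u'$ was added, $\mathrm{Serve}(u')$ succeeds. Otherwise all its changes are undone.

The procedure fails if no candidate is accepted in some iteration.

We call Serve on a root of type $(0,w)$ labeled $q$. The claims of a node are on distinct resources, so each call has at most $n$ iterations. Each iteration has at most $n(m+1)$ candidates. No node of depth $L$ can be added. The running time is therefore $N^{O(L)}$.

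If the call succeeds, every node has utility in $[2\lambda,3\lambda]$, because thin utilities are below $\lambda$. Choose the paths for each type. Attach to each claim whose path ends at a matched resource a node of the same type with the corresponding label. Then discard the nodes that are not below the root. A class $j$ and a level contain at most $2^j$ depths and $7\cdot2^j$ weights, and paths of the same type are disjoint. So the plan is admissible for $\kappa_j=7\cdot4^j$.

It remains to show that the call succeeds when a rich plan exists. An *extension at $u$* of a draft consists of additional claims for $u$, additional nodes deeper than $u$ with their claims, and a set $E$ of *defective* claims among those added. We require two properties:

- The added claims of $u$, and those of each added node, have total utility at least $1/2$.
- The draft is linkable after adding all these nodes and all the non-defective claims.

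The *defect* of the extension is $\sum_{e\in E}(4\lambda)^{t(e)-t(u)}a(e)$. A rich plan gives an extension at the root with defect zero. So the following statement completes the proof of Lemma 6(a).

**Proposition 2** *If there is an extension at $u$ with defect at most $a(u)$ when $\mathrm{Serve}(u)$ is called, then the call succeeds.*

*Proof* We use downward induction on $t(u)$. Consider any iteration of the call. Let $F$ be the current draft, and let $X$ be the set of its claims that were added since the call began. Every node was added together with a claim of the same weight, and has utility at most $3\lambda$. So the claims in $X$ of depth $t(u)+i$ have total weight at most $3^ia(u)$.

Fix a type $\sigma$ and a flow that links the claims of $F$ of this type. Add the sink arcs of the nodes of the extension and the source arcs of its non-defective claims. In the enlarged network, all claims outside $X$ can be linked simultaneously. Hence the flow has arc-disjoint augmenting paths from all non-defective claims of the extension, with at most as many exceptions as $X$ has claims of type $\sigma$. Declare the exceptions defective. Over all types, this raises the defect by at most $\sum_{i\ge1}(12\lambda)^ia(u)\le a(u)/2$.

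Attach a node of the extension to a claim if the augmenting path of that claim ends with the sink arc of the node. Attachments preserve types, so they define a tree below $u$. Any subset of the augmenting paths can be applied. Therefore, for each non-defective claim $e$ of $u$ in the extension, adding $e$ and its child (if any) to $F$ gives a linkable draft. The part of the tree below the child is an extension of this draft at the child.

Call a claim $e$ of $u$ in the extension *bad* if it is defective, or if the extension at its child has defect more than $a(e)$. Each bad claim accounts for at least $4\lambda a(e)$ of the defect at $u$, which is at most $3a(u)/2$. So the bad claims have total weight at most $3a(u)/(8\lambda)$. All claims of $u$ in the extension have total weight at least $a(u)/(2\lambda)$. Hence some claim is not bad. By the induction hypothesis, this claim and its child form a candidate that would be accepted. ∎

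### A.2 An Oracle with Constant Congestion

We use the following theorem of Kawarabayashi, Kobayashi and Kreutzer [16]. For every fixed $k$, there is a polynomial-time algorithm that takes a digraph and $k$ pairs of vertices and does one of two things. Either it connects every pair by a path so that each vertex lies on at most four paths, or it correctly reports that the pairs cannot be connected by vertex-disjoint paths.

Suppose that a rich plan exists. Delete claims, together with their subtrees, until every node has utility in $[3\lambda,4\lambda]$. The claims of depth $t$ then have total weight at most $4^t\bar w$. An unblocked claim on a matched resource has weight at least 1. So there are at most $k=4^{L+1}\bar w$ such claims, and at most $k+1$ nodes.

A *skeleton* specifies a labeled tree and at most $k$ claims on distinct matched resources, including the attachments and the last resource of each path. We enumerate all skeletons whose claims have depth at most $L$ and weight at least the value $B_j$ of their class. There are polynomially many when $c$ and $L$ are fixed. For each skeleton we take two steps.

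First, for each class $j$ and level $\tau$, delete the sets $U_{j,\tau'}$ with $\tau'\ge\tau$ from $G$. Reject the skeleton if an end of one of its paths of this class and level is deleted. Otherwise apply the algorithm of [16] to the claims of this class and level whose two ends differ. Reject the skeleton if no paths are returned.

Second, solve a linear program that assigns free resources fractionally to the nodes of the skeleton. A node may use a free resource if it is thin for the node's label and the resulting claim, whose path is that single resource, is unblocked. Each node must reach utility $3\lambda$, counting its claims in the skeleton. Reject the skeleton if the program is infeasible. Otherwise apply Lemma 1 with the nodes as players. Every node then has utility at least $3\lambda-\delta\ge2\lambda$. Delete claims, together with their subtrees, until every node has utility in $[2\lambda,3\lambda]$.

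In each class and level, a resource lies on at most four paths found by [16] and on at most one single-vertex path. So the resulting plan is admissible for $\kappa_j=5$. The skeleton of the trimmed rich plan is not rejected in either step. This proves Lemma 6(b). ∎
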